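# Flattening versus Modal Decision Trees: A Dichotomy for Warping-Invariant Classifiers of Finite-Valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees usually process a time series after it has been flattened into features of its windows. Modal decision trees were proposed as a native alternative. We compare the two for series over a finite set of values, and for classifiers that are *warping-invariant*, that is, unaffected by the repetition of values. Suppose that such a classifier has, at each length $n$, a flat tree with $2^{o(n)}$ leaves that tests thresholds on window averages, minima and maxima. We prove that a single modal tree, whose nodes test arbitrary formulas of tense logic, computes it at all lengths. Conversely, every such modal tree has flat trees of polynomial size, if a decision may test whether a value belongs to a set. Neither uniformity nor regularity is assumed. The result extends to forests with $s$ leaves per tree and margin $\gamma$, provided that $(\log s)/\gamma=o(n)$. For arbitrary order-independent window features, the least size of a flat tree is again either polynomial or $2^{\Omega(n)}$ for infinitely many $n$, and in the first case the classifier is computed by a modal tree over interval temporal logic.

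**Keywords:** Decision trees · Modal logic · Time series · Flattening · Lower bounds

## 1 Introduction

A symbolic model can meet a time series in two ways. The series can be adapted to the model, by computing averages, minima, maxima and similar features on its windows and treating the results as ordinary attributes. This is called *flattening*. Alternatively, the model can be adapted to the series, by giving it a logic that speaks about time. Della Monica, Pagliarini, Sciavicco and Stan [5] take the second route. They introduce *modal decision trees*, and report experiments in which these outperform trees learned from flattened data.

Their work leads to a basic question: which classifiers can a flat tree of reasonable size express? Flat trees have resources that modal ones lack. They address absolute positions, they count by means of averages, and they can be chosen independently for each length. For a fair comparison we consider classifiers that depend on the order of events but not on their duration. This property is known as *warping invariance* or *stutter invariance* [15].

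In this paper we answer the question for warping-invariant classifiers of series over a finite alphabet. Our modal trees may test an arbitrary formula at each node.

- With *linear* decisions, which include thresholds on averages, minima, maxima and order statistics, flat trees of size $2^{o(n)}$ exist if and only if one modal tree over tense logic computes the classifier. Polynomial size then suffices (Theorem 4).
- With arbitrary order-independent features of a window, size $2^{o(n)}$ again implies polynomial size. We characterize these classifiers algebraically, and show that each is computed by a modal tree over the interval logic $HS$ (Theorem 5). The converse of the last statement fails (Section 4).

Both results hold for forests of any number of trees with $s$ leaves and margin $\gamma$, as long as $(\log s)/\gamma=o(n)$. This threshold is optimal, both for the size and for the margin.

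The form of these statements, in which an invariance forces modal definability, goes back to van Benthem [4]. For non-uniform computation on words, the analogous principle for languages with a neutral letter is the Crane Beach conjecture, which fails for constant-depth circuits [3]. The closest lower bounds are those of Barloy, Cadilhac, Paperman and Zeume [2], who determine the regular languages in $\Delta_2$ with arbitrary numerical predicates. That class contains the languages with polynomial-size trees that test single positions. Regular languages have also been classified by query complexity and sensitivity [1], and by circuit size [12]. The classifications in [1, 2, 12] assume regularity, whereas we derive it. We do so from a subexponential bound, for decisions that read arbitrarily long windows.

Our main tool is a regularity criterion (Theorem 1). It is related to the block pumping theorem [8], but it only requires the number of places where a local replacement fails to be sublinear. The covers of Definition 5 adapt the limits used against depth-three circuits [14]. The polynomial upper bound for tense logic is essentially known, through the link between the variety **DA** and trees of bounded rank [11]. Our Lemma 5 extends the usual factorization argument for **DA** [7].

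Section 2 fixes the models, Section 3 proves the results, and Section 4 applies them to concrete classifiers and shows their sharpness.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. Its letters may be tuples of attribute values, or valuations of finitely many propositional letters. A *series* is a word in $\Sigma^+$, and a *window* is a nonempty interval of positions. For a word $w$, we write $w[J]$ for its factor in the window $J$, $w^R$ for its reversal, $\mathrm{alph}(w)$ for its set of letters, and $h(w)=(|w|_a)_{a\in\Sigma}$ for its *histogram*. Logarithms are binary.

A *stretch* of a word is obtained by replacing each occurrence of a letter with one or more copies of it. We often use the following observation.

**(S)** If $\eta\in\mathbb N^\Sigma$ has the same support as $h(u)$ and $\eta\ge h(u)$, then $u$ has a stretch with histogram $\eta$.

**Definition 1 (classifier).** *A* classifier *is a function $f:\Sigma^+\to\mathcal C$, where $\mathcal C$ is a finite set of classes. It is* warping-invariant *if it gives the same class to a series and to all of its stretches.*

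For $u,v\in\Sigma^+$, write $u\equiv v$ if $f(puq)=f(pvq)$ for all $p,q\in\Sigma^*$. This is a congruence, and $f$ is *regular* if it has finite index. A word $z\in\Sigma^+$ is *idempotent* if $zz\equiv z$. If $f$ is regular, every $x\in\Sigma^+$ has an idempotent power $x^j$ with $j\ge2$. If $f$ is warping-invariant, every series is equivalent to its stretches.

**Definition 2 (flat decision, flat tree).** *A* flat decision *on series of length $n$ consists of a window $J$ and an arbitrary predicate of $h(w[J])$. It is a* point decision *if $|J|=1$. It is* linear *if it has the form $\alpha(w[J])\ge\theta$, where $\theta\in\mathbb R$ and $\alpha:\Sigma\to\mathbb R$ is extended to words by summation. A* flat tree *is a binary decision tree with flat decisions at its internal nodes and classes at its leaves. Its* size *is its number of leaves.*

Point decisions are linear. Up to exchanging the two children, so are comparisons ($<,\le,\ge,>$) of a constant with the average of an attribute on a window. The same holds for the minimum, the maximum and any order statistic, by taking $\alpha$ to be an indicator function. Equality tests and tests on variance or entropy are flat decisions, but need not be linear.

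**Definition 3 (forest, cost).** *A* forest *is a finitely supported probability distribution on flat trees $\tau$. It computes $f$ at length $n$ with* margin *$\gamma\in(0,1]$ if*
$$\Pr[\tau(w)=f(w)]\ \ge\ \Pr[\tau(w)=c]+\gamma$$
*for all $w\in\Sigma^n$ and $c\ne f(w)$. The* cost *$c^{\rm all}_f(n)$ is the infimum of $(\log s)/\gamma$ over these forests, where $s$ is the largest size of a tree in the forest. The cost $c^{\rm lin}_f(n)$ is defined likewise, with linear decisions only.*

A correct tree is a forest with margin $1$. Reading the entire series gives
$$c^{\rm all}_f(n)\le c^{\rm lin}_f(n)\le n\log|\Sigma|.$$

We use two modal logics, both with the letters of $\Sigma$ as atoms. In *tense logic* ($TL$), the worlds are the positions, and the initial world is $1$. The formula $F\varphi$ (resp., $P\varphi$) holds at $i$ if $\varphi$ holds at some $j\ge i$ (resp., $j\le i$).

In $HS$ [13], the worlds are the windows, and we take $[1,1]$ as the initial world. An atom holds on a window if all its positions carry that letter. We only need the modalities $\langle B\rangle$ (proper prefix), $\langle\bar B\rangle$ (proper extension to the right), $\langle E\rangle$ (proper suffix) and $\langle D\rangle$ (subwindow avoiding both endpoints).

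**Definition 4 (modal tree).** *For a logic $\mathcal L$, an* $\mathcal L$-tree *is a finite binary decision tree whose internal nodes test formulas of $\mathcal L$ at the initial world.*

Thus $f$ is computed by an $\mathcal L$-tree exactly when each of its classes has a characteristic formula in $\mathcal L$. The trees of [5] are run in the same way, but build their formulas incrementally along each branch. We do not impose that syntactic restriction.

We rely on three classical results. In the first two, $\equiv$ is the congruence of a language $L\subseteq\Sigma^+$, and formulas are evaluated at the first position. A congruence is *aperiodic* if for each $x$ there is $j\ge1$ with $x^j\equiv x^{j+1}$.

- **(F1)** $L$ is definable with the strict future and past diamonds if and only if it is regular and $zyz\equiv z$ whenever $z$ is idempotent and $\mathrm{alph}(y)\subseteq\mathrm{alph}(z)$. This condition defines the variety **DA** [7, 9, 17].
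- **(F2)** $L$ is definable with the strict until operator if and only if it is regular and $\equiv$ is aperiodic (Schützenberger, McNaughton–Papert, Kamp; see [6]).
- **(F3)** An element of a finite aperiodic semigroup is determined by the right ideal and the left ideal that it generates [16].

## 3 From Flat Trees to Modal Trees

We first show that a warping-invariant classifier of sublinear cost is regular. We then determine which regular ones have sublinear cost. Both steps use factors that no single decision can tell apart from a set of alternatives.

**Definition 5 (cover).** *Let $v$ be a series and $M$ a nonempty set of series with the same histogram as $v$. We say that $M$* covers *$v$ if, for every window $J$, some $m\in M$ has $h(m[J])=h(v[J])$. We say that $M$* linearly covers *$v$ if, for every $J$ and every $\alpha:\Sigma\to\mathbb R$, some $m\in M$ has $\alpha(m[J])\ge\alpha(v[J])$.*

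**Lemma 1.** *Let $M_i$ cover $v_i$, with $|M_i|\le D$, for $1\le i\le K$. Fix words $p_0,\dots,p_K$, and put $W(x)=p_0x_1p_1\cdots x_Kp_K$. For $x\in\prod_iM_i$, let $x^i$ be $x$ with $x_i$ replaced by $v_i$. If $f(W(x))\ne f(W(x^i))$ for all such $x$ and all $i$, then*
$$K\le 2D\,c^{\rm all}_f(N),$$
*where $N$ is the common length of these words. The same holds for linear covers and $c_f^{\rm lin}$.*

*Proof.* Call the positions occupied by $x_i$ the $i$-th *zone*. Fix a tree $\tau$ of size at most $s$. Choose $x\in\prod_iM_i$ uniformly, and let $\Lambda$ be the leaf reached by $W(x)$. Write $x_{-i}$ for the coordinates other than $x_i$. For an internal node $\nu$, let $R_\nu$ be the event that $\nu$ is reached, and $Y_\nu$ the outcome of its decision. The chain rule for entropy gives
$$H(\Lambda\mid x_{-i})=\sum_\nu\Pr[R_\nu]\,H(Y_\nu\mid R_\nu,x_{-i}).$$
If the window of $\nu$ contains the $i$-th zone or misses it, then $Y_\nu$ is determined by $x_{-i}$, because all members of $M_i$ have the same histogram. So each $\nu$ contributes for at most two values of $i$. Conditioning does not increase entropy, and hence
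$$\sum_iH(\Lambda\mid x_{-i})\le2\sum_\nu\Pr[R_\nu]\,H(Y_\nu\mid R_\nu)=2H(\Lambda)\le2\log s.$$

Now fix $x_{-i}$. Suppose that all choices of $x_i\in M_i$ reach the same leaf. Then $W(x^i)$ reaches it too. Indeed, for a cover, each decision on the branch sees a histogram that it also sees for some member of $M_i$. For a linear cover, applied to $\alpha$ and $-\alpha$, each sum lies between the sums for two members of $M_i$.

If instead two leaves are reached, each leaf has conditional probability at most $1-1/D$. The conditional entropy is then at least $-\log(1-1/D)\ge1/D$. Therefore
$$\sum_i\Pr_x\big[\tau(W(x))\ne\tau(W(x^i))\big]\le2D\log s.\tag{1}$$

Finally, let $\tau$ be drawn from a forest with margin $\gamma$, and let $f(w)=c\ne c'=f(w')$. The quantity
$$\mathbf 1[\tau(w)=c]-\mathbf 1[\tau(w)=c']+\mathbf 1[\tau(w')=c']-\mathbf 1[\tau(w')=c]$$
has expectation at least $2\gamma$. It is at most $2$, and it vanishes if $\tau(w)=\tau(w')$. Thus $\Pr_\tau[\tau(w)\ne\tau(w')]\ge\gamma$. Averaging (1) over the forest gives $\gamma K\le2D\log s$. ∎

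The next definition and theorem apply to arbitrary classifiers.

**Definition 6 (sensitivity).** *Fix a congruence $\approx$ on $\Sigma^+$. An occurrence of a factor $u$ in $w$ is* $\lambda$-sensitive *if $|u|\le\lambda$ and replacing it with some $u'\approx u$ of length at most $\lambda$ changes the class of $w$. Let $\sigma_\lambda(n)$ be the largest number of pairwise disjoint $\lambda$-sensitive occurrences in a series of length at most $n$.*

**Theorem 1 (regularity criterion).** *If $\approx$ has finite index and $\sigma_\lambda(n)=o(n)$ for every fixed $\lambda$, then $f$ is regular.*

*Proof.* Choose $d$ such that every $\approx$-class contains a word shorter than $d$. Choose $K\ge1$ such that
$$\sigma_d(j)\le\frac{j}{4d}\quad\text{and}\quad\sigma_{21d}(11dj)<\frac j4\qquad\text{for all }j\ge K.\tag{2}$$
We claim that, whenever $u_1,\dots,u_K,y,v_1,\dots,v_K$ belong to one $\approx$-class $E$ with $EE\subseteq E$,
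$$f(p\,u_1\cdots u_K\,y\,v_1\cdots v_K\,q)=f(p\,u_1\cdots u_K\,v_1\cdots v_K\,q)\quad\text{for all }p,q\in\Sigma^*.\tag{3}$$

The theorem follows from the claim. Colour each pair of cut points of a word by the $\approx$-class of the factor between them. By Ramsey's theorem, every sufficiently long word has $2K+2$ cut points all of whose pairs have one colour $E$. Then $EE\subseteq E$, and (3) allows us to delete a factor without changing the $\equiv$-class. So every word is equivalent to one of bounded length.

Suppose that (3) fails. Take a counterexample in which the word $w$ on the left has minimum length $n$, and let $w'$ be the word on the right. Fix $x\in E$ with $|x|<d$.

*Step 1: the counterexample is short.* The $2K+3$ pieces of $w$ displayed in (3) contain at least $n/d-(2K+3)$ disjoint factors of length $d$, each inside one piece. Replacing such a factor with a shorter $\approx$-equivalent word preserves the form of (3). By minimality, it must change $f(w)$ or $f(w')$. Since $n\ge K$, we get
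$$n/d-(2K+3)\le2\sigma_d(n)\le n/(2d),$$
and so $n\le10dK$.

*Step 2: both sides can be pumped.* For $a,b\in\mathbb N^K$, put
$$u[a]=u_1x^{a_1}\cdots u_Kx^{a_K},\qquad v[b]=v_1x^{b_1}\cdots v_Kx^{b_K}.$$
Call $(a,b)$ *good* if
$$f(p\,u[a]\,y\,v[b]\,q)=f(w)\quad\text{and}\quad f(p\,u[a]\,v[b]\,q)=f(w').$$
The pair $(0,0)$ is good. Consider a good pair whose two coordinate sums differ by at most one, and let $m$ be the smaller sum. Both words have length at most $10dK+(2m+1)d\le11d(K+m)$.

By Step 1, at least $K/2$ of the $u_i$ have length at most $20d$. Together with the inserted copies of $x$, they give at least $(K+m)/2$ disjoint factors $z\in E$ of $u[a]$, each of length at most $20d$. For each of them, replacing $z$ with $zx\approx z$ increments one coordinate of $a$. By (2), fewer than $(K+m)/4$ of these factors are $21d$-sensitive in each of the two words. So some increment of $a$ gives a good pair, and the same holds for $b$.

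Incrementing $a$ and $b$ alternately, we obtain an infinite increasing sequence of good pairs in which both coordinate sums tend to infinity.

*Step 3: long powers have limits.* A *pattern* is a word over $\Sigma\cup\{X\}$. For a pattern $P$ containing $X$, let $P[a]$ be obtained by substituting $x^{a_j}$ for its $j$-th $X$. We show that $f(P[a])$ is constant once all exponents are large.

Choose $A\ge1$ with $\sigma_{2d}(2d|P|r)<r$ for all $r\ge A$. Suppose that $a_j\ge A$ and $a_j\ge\max(a)-1$. Then $|P[a]|\le2d|P|a_j$, so one of the $a_j$ copies of $x$ in the $j$-th power is not $2d$-sensitive. Replacing it with $xx$ shows that incrementing $a_j$ preserves the class. Every vector with entries at least $A$ is reached from $(A,\dots,A)$ by such increments, raising the unfinished coordinates in turn. We denote the resulting constant by $f(P)$.

For all patterns $P,Q$ and every $g\in E$, we have
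$$f(PXQ)=f(PXgXQ).\tag{4}$$
To see this, give all exponents in $PXQ$ the value $3r$. The word has length $O(r)$. For large $r$, one of the middle $r$ copies of $x$ in the displayed power is therefore not $(|g|+2d)$-sensitive. Replace it with $xgx\approx x$. The class is unchanged, and the result is an instance of $PXgXQ$ with all exponents at least $r$.

*Step 4: contradiction.* Along the sequence of Step 2, each coordinate either stabilizes or tends to infinity. At least one coordinate of $a$ and one of $b$ tend to infinity. Give the stabilizing exponents their final values, and replace the other powers with $X$. The two words become patterns $PXgXQ$ and $PXg'XQ$, where we display the last $X$ coming from $a$ and the first coming from $b$. Both $g$ and $g'$ are nonempty products of members of $E$, and so belong to $E$. By goodness and (4),
$$f(w)=f(PXgXQ)=f(PXQ)=f(PXg'XQ)=f(w'),$$
a contradiction. ∎

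We apply the criterion to the following congruence.

**Definition 7 (type).** *The* type *of a series $u$ is the set of all triples $(\mathrm{alph}(u_1),a,\mathrm{alph}(u_2))$ with $u=u_1au_2$, and all quintuples $(\mathrm{alph}(u_1),a,\mathrm{alph}(u_2),b,\mathrm{alph}(u_3))$ with $u=u_1au_2bu_3$, where $a,b\in\Sigma$. From now on, $u\approx u'$ means that $u$ and $u'$ have the same type.*

The type determines the alphabet, and the types of $u$ and $v$ determine that of $uv$. Hence $\approx$ is a congruence of finite index.

**Lemma 2.** *If $u\approx u'$, then $u'$ has a stretch of length $|u||u'|$ that is covered by a set of stretches of $u$.*

*Proof.* Let $\ell=|u|$. Obtain $v$ by replacing each letter of $u'$ with a block of $\ell$ copies. Let $M$ consist of the stretches of $u$ with histogram $h(v)$.

Suppose that the endpoints of $J$ lie in different blocks, corresponding to a factorization $u'=u_1'au_2'bu_3'$. Choose $u=u_1au_2bu_3$ with the same quintuple. By (S), each $u_i$ has a stretch $m_i$ with histogram $\ell\,h(u_i')$. Then $m_1a^\ell m_2b^\ell m_3$ belongs to $M$ and has the same histogram as $v$ on $J$. If both endpoints lie in one block, use the corresponding triple in the same way. ∎

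**Theorem 2 (regularity).** *If $f$ is warping-invariant and $c_f^{\rm all}(n)=o(n)$, then $f$ is regular.*

*Proof.* Let a series $w$ of length at most $n$ have $K$ disjoint $\lambda$-sensitive factors $u_i$, with class-changing replacements $u_i'$. Lemma 2 gives covers $(M_i,v_i)$ with $|v_i|\le\lambda|u_i|$ and $|M_i|\le|\Sigma|^{\lambda^2}$. Let $p_0,\dots,p_K$ be the remaining parts of $w$. Then $W(x)$ is a stretch of $w$, and $W(x^i)$ is a stretch of $w$ with $u_i$ replaced by $u_i'$. Lemma 1 yields
$$\sigma_\lambda(n)\le2|\Sigma|^{\lambda^2}\max_{N\le\lambda n}c_f^{\rm all}(N)=o(n),$$
and Theorem 1 applies. ∎

We now turn to regular classifiers. The *capped histogram* of $u$ is $(\min(|u|_a,3))_{a\in\Sigma}$. Write $u'\sqsubseteq u$ if the two words have the same alphabet and the capped histogram of $u'$ is coordinatewise at most that of $u$. This is a preorder.

**Definition 8 (content, tameness).** *Let $\kappa_{\rm lin}(w)=\mathrm{alph}(w)$. Let $\kappa_{\rm all}(w)$ be the set of capped histograms of the series $u$ such that $u'\sqsubseteq u$ for some factor $u'$ of $w$. For $\star\in\{{\rm lin},{\rm all}\}$, a classifier is* $\star$-tame *if it is regular and*
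$$zyz\equiv z\quad\text{whenever $z$ is idempotent and }\kappa_\star(zyz)=\kappa_\star(z).$$

Both contents have bounded cardinality, determine the alphabet, and are invariant under reversal. The content of a factor is included in that of the whole word.

**Lemma 3.** *Let $f$ be warping-invariant, $z$ idempotent, and $\mathrm{alph}(y)\subseteq\mathrm{alph}(z)$. Then some $v\equiv zyz$ is linearly covered by a set of words equivalent to $z$.*

*Proof.* Put $B=\mathrm{alph}(z)$ and
$$\ell=|z|,\quad t=|zy|,\quad L=\ell(t+3),\quad g=t+2L+1,\quad k=L+g\ell+2.$$
By (S), $zy$ has a stretch $\hat y$ with histogram $t\,h(z)$. Let $v=z^k\hat yz^k$ and $m_0=z^{2k+t}$. Divide the positions into blocks of length $\ell$, and call the middle $t$ blocks the *centre*.

For $b\in B$, obtain $R_b$ from $z$ by adding $g\ell$ copies to one occurrence of $b$. Let $Q_b$ be a stretch of $z$ such that $h(R_b)+h(Q_b)=(g\ell+2)h(z)$. It exists by (S). These two words occupy $g+1$ and $g\ell+1-g$ blocks, respectively. In $m_0$, overwrite the middle $g+1$ blocks with $R_b$, and overwrite either the first or the last $g\ell+1-g$ blocks with $Q_b$. The long run of $b$ then includes the centre and $L$ blocks on each side of it.

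Let $M$ consist of $m_0$ and these words, for all $b\in B$. Each is a stretch of a power of $z$ and has histogram $h(v)$.

Fix $J$ and $\alpha$. If $J$ contains or misses the centre, or if $\alpha$ is constant on $B$, then $m_0$ gives the same sum as $v$. Otherwise, shift and positively rescale $\alpha$ so that $\alpha(z)=0$ and $\max_B|\alpha|=1$. This does not affect comparisons between words of equal length. Let $b$ maximize $\alpha$ on $B$. Since $\alpha(z)=0$, we have $\alpha(b)\ge1/\ell$.

The window $J$ avoids one entire side of the centre. Take the word $m\in M$ that has $R_b$ in the middle and $Q_b$ on that side. If $J$ lies inside the long run, then $\alpha(m[J])=|J|\alpha(b)\ge\alpha(v[J])$.

If not, $m[J]$ consists of at least $L\ell$ letters of the run, some whole copies of $z$, and at most $2\ell$ other letters. The word $v[J]$ consists of whole copies of $z$ and at most $t\ell+\ell$ other letters. Hence
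$$\alpha(m[J])\ge L-2\ell=t\ell+\ell\ge\alpha(v[J]).\qquad∎$$

**Lemma 4.** *Let $f$ be warping-invariant, $z$ idempotent, and $\kappa_{\rm all}(zyz)=\kappa_{\rm all}(z)$. Then some $v\equiv zyz$ is covered by a set of words equivalent to $z$.*

*Proof.* Let $\ell=|z|$, and let $\tilde u$ denote $u$ with each letter replaced by a block of $3\ell$ copies. Put $v=\tilde z^3\tilde y\tilde z^3$, and call its middle factor $\tilde z\tilde y\tilde z$ the centre. Note that $\mathrm{alph}(v)=\mathrm{alph}(z)$. Let $M$ consist of all words equivalent to $z$ with histogram $h(v)$.

If $J$ contains or misses the centre, replace the centre with a stretch of $z$ having the same histogram. This gives the required member of $M$. Otherwise, by symmetry, assume that $J$ ends in the centre. Write $v=v_1v_2v_3$, where $v_2$ occupies $J$. Then $v_3$ contains $\tilde z$.

If $|v_1|<|\tilde z|$, write $v_1v_2=\tilde zv_2'$. The word $v_2'$ contains the second $\tilde z$. Replacing each of $v_2'$ and $v_3$ with a stretch of $z$ having the same histogram gives the required member.

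In the remaining case, $v_1$ also contains $\tilde z$. Let $u$ be the factor of $z^3yz^3$ whose blocks meet $J$. Then $u$ is a factor of $zz$, is a factor of $zyz$, or contains $z$. In each case some factor $u'$ of $zz$ satisfies $u'\sqsubseteq u$.

We have $h(u')\le h(v_2)$, with equal supports. Indeed, a letter occurring at most twice in $u$ occurs no more often in $u'$. A letter occurring at least three times in $u$ has a whole block inside $J$, and so occurs at least $3\ell$ times in $v_2$.

Write $zz=u_1u'u_3$. By (S), the words $zu_1$, $u'$ and $u_3z$ have stretches with the histograms of $v_1$, $v_2$ and $v_3$. Their concatenation is a stretch of $z^4$, and is the required member of $M$. ∎

**Theorem 3 (lower bound).** *Let $\star\in\{{\rm lin},{\rm all}\}$. If $f$ is warping-invariant and regular but not $\star$-tame, then $c_f^\star(n)\ge\delta n$ for some $\delta>0$ and all large $n$.*

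*Proof.* Take $z,y$ violating tameness, and $p,q$ with $f(pzq)\ne f(pzyzq)$. Take $M$ and $v$ from Lemma 3 or Lemma 4. Let $K=\lfloor(n-|pzq|)/|v|\rfloor$ and
$$W(x)=p\,x_1\cdots x_K\,\hat z\,q,$$
where $\hat z$ is a stretch of $z$ that brings the length to $n$. For $x\in M^K$, we have $W(x)\equiv pzq$ and $W(x^i)\equiv pzyzq$. Lemma 1 gives $c_f^\star(n)\ge K/(2|M|)$. ∎

It remains to build small trees for tame classifiers.

**Lemma 5.** *An* all*-tame classifier has flat trees of polynomial size. A* lin*-tame classifier has flat trees of polynomial size with point decisions, and flat trees of height $O(\log n)$ with linear decisions.*

*Proof.* Write $\kappa$ for the relevant content, and $[w]$ for the image of $w$ in the finite semigroup $S=\Sigma^+/{\equiv}$. A factor of a power of $x$ either is a factor of $xx$ or contains $x$, so $\kappa(x^j)=\kappa(xx)$ for $j\ge2$. Applying tameness to an idempotent $z=x^j$ and to $y=x$ gives $x^{j+1}\equiv x^j$. Hence $S$ is aperiodic.

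We first prove that, for series $s,t$ and any word $t'$,
$$st\equiv s\ \text{ and }\ \kappa(tt')=\kappa(t)\quad\Longrightarrow\quad[stt']\text{ and }[s]\text{ generate the same right ideal.}\tag{5}$$
Take an idempotent $z=t^j$ with $j\ge2$, and put $y=tt'(tt')^R$. We check that $\kappa(zyz)=\kappa(z)$. The alphabets agree, which settles the case of $\kappa_{\rm lin}$. For $\kappa_{\rm all}$, a factor $u$ of $zyz$ containing $t$ or $t^R$ satisfies $t\sqsubseteq u$. Any other factor lies in $tt$, in $y$, or in $t^Rt$. Moreover, $\kappa(xx^R)=\kappa(x)$ for every $x$, because a factor crossing the midpoint has the same alphabet as its longer half. So these other factors contribute only $\kappa(tt)\cup\kappa(tt')=\kappa(z)$.

By tameness, $stt'(tt')^Rz=syz\equiv szyz\equiv sz\equiv s$. This proves (5).

A *scan* of a window determines the content of each of its prefixes or, symmetrically, of each of its suffixes. Scans can be implemented as follows.

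- For $\kappa_{\rm lin}$, ask at each position whether its letter is new, and identify the letter if it is. There are at most $|\Sigma|$ new letters on a branch, so the size is polynomial. Alternatively, locate each new letter by binary search, using the linear decision "this window contains a new letter". This has height $O(\log n)$.
- For $\kappa_{\rm all}$, visit the subwindows in order of right endpoint. Ask whether the capped histogram lies outside the content found so far. If it does, identify it, and add all capped histograms above it with the same support. This happens at most $4^{|\Sigma|}$ times among at most $n^2$ questions, so the size is polynomial.

We compute $[w]$, for the factor $w$ in a given window, by recursion on $|\kappa(w)|$. Determine $\kappa(w)$. Then repeatedly cut off the shortest prefix $t_i$ of the remainder with $\kappa(t_i)=\kappa(w)$. Stop after $|S|+1$ pieces, or earlier if no such prefix exists. Each $t_i$ without its last letter is empty or has smaller content, so recursion gives $[t_i]$. If we stopped early, the remainder is also empty or has smaller content, and multiplication gives $[w]$.

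Otherwise, $[t_1\cdots t_i]=[t_1\cdots t_j]$ for some $i<j$. Apply (5) with $s=t_1\cdots t_i$, $t=t_{i+1}\cdots t_j$, and $t'$ the rest of $w$. This determines the right ideal generated by $[w]$. The mirror procedure determines either $[w]$ itself or its left ideal. By (F3), we know $[w]$.

The depth and branching of the recursion depend only on $f$. So each run uses a bounded number of scans and reads a bounded number of further letters. This gives the stated bounds, since $[w]$ determines $f(w)$. ∎

We can now state the main results.

**Theorem 4 (linear flattening).** *For a warping-invariant classifier $f$ over a finite alphabet, the following are equivalent:*

1. *$f$ is computed by a $TL$-tree;*
2. *$f$ is* lin*-tame;*
3. *$f$ has flat trees of polynomial size with point decisions;*
4. *$f$ has flat trees of height $O(\log n)$ with linear decisions;*
5. *$c_f^{\rm lin}(n)=o(n)$.*

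*If they fail, flat trees with linear decisions need size $2^{\Omega(n)}$ for infinitely many $n$.*

*Proof.* By Lemma 5, item 2 implies items 3 and 4, and each of these implies item 5. By Theorems 2 and 3, item 5 implies item 2. The last assertion follows from the definition of cost.

The congruence of $f$ is the intersection of the congruences of its classes. By passing to idempotent powers, item 2 therefore holds exactly when every class satisfies the condition in (F1). The operators $F$ and $P$ are definable from their strict versions, so item 1 implies item 2.

Conversely, item 2 gives each class a formula with strict diamonds $F_<$ and $P_<$. Translate it, in the manner of [15], by keeping atoms and Boolean connectives and setting
$$(F_<\varphi)^*=\bigvee_{a\in\Sigma}\big(a\wedge F(\neg a\wedge F\varphi^*)\big),$$
and symmetrically for $P_<$. Let $\bar w$ be $w$ with each maximal run of equal letters reduced to one letter. By induction, $\varphi^*$ holds at a position of $w$ if and only if $\varphi$ holds at the corresponding position of $\bar w$. Since $f(w)=f(\bar w)$, the translated formulas define the classes. ∎

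**Theorem 5 (general flattening).** *For a warping-invariant classifier $f$ over a finite alphabet, the following are equivalent:*

1. *$f$ is* all*-tame;*
2. *$f$ has flat trees of polynomial size;*
3. *$c_f^{\rm all}(n)=o(n)$.*

*If they hold, $f$ is computed by an $HS$-tree. If they fail, flat trees need size $2^{\Omega(n)}$ for infinitely many $n$.*

*Proof.* The equivalence and the last assertion follow from Lemma 5 and Theorems 2 and 3. The proof of Lemma 5 shows that a tame classifier has an aperiodic congruence. By (F2), each class is definable with strict until. Identify position $i$ with the window $[i,i]$, and let $\pi=[B]\bot$, which holds exactly on such windows. Then $\varphi\,U\,\psi$ translates into $HS$ as
$$\langle\bar B\rangle\big(\langle E\rangle(\pi\wedge\psi)\wedge[D](\pi\to\varphi)\big).\qquad∎$$

## 4 Applications

Because the theorems cover forests, they also bound the accuracy of a single tree. The argument is the minimax duality between margins and weak learning [10].

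**Corollary 1 (accuracy).** *Let $f$ be a warping-invariant classifier with two classes that is not computed by any $TL$-tree (resp., $HS$-tree). There are a constant $C$ and infinitely many $n$ with the following property. For every $s$, there is a distribution on $\Sigma^n$ under which every flat tree of size at most $s$ with linear (resp., arbitrary) decisions has accuracy at most $1/2+C(\log s)/n$.*

*Proof.* By Theorem 4 (resp., 5), the cost is at least $\delta n$ for some $\delta>0$ and infinitely many $n$. Fix such an $n$. Consider the finite game in which one player chooses a series, the other chooses a function computed by an admissible tree, and the payoff is $1$ for a correct classification. Let its value be $1/2+\varepsilon$. If $\varepsilon>0$, an optimal strategy of the second player is a forest with margin $2\varepsilon$, so $\varepsilon\le(\log s)/(2\delta n)$. An optimal strategy of the first player is the required distribution. ∎

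Two examples over $\Sigma=\{0,1,2\}$, read as low, medium and high, separate the models.

The classifier *jump* asks whether the series contains $02$ or $20$. Testing the variance of each window of length two gives a flat tree of size $n$. However, $z=0121$ is idempotent and has no jump, whereas $z\,02\,z$ has one. By Theorem 3, linear decisions require size $2^{\Omega(n)}$ at all large lengths.

The classifier *low peak* asks whether the series has a factor in $01^+0$. It is definable with until, and hence by an $HS$-tree with one decision. Again $z=0121$ is idempotent and negative, while $z\,01\,z$ is positive. Every factor of the latter has the same alphabet as one of $0,1,2,01,12,012$. These are factors of $z$ without repeated letters, so $\kappa_{\rm all}(z\,01\,z)=\kappa_{\rm all}(z)$. Detecting a low peak therefore requires flat trees of size $2^{\Omega(n)}$ at all large lengths, whatever order-independent features are extracted.

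The threshold $o(n)$ cannot be relaxed to $O(n)$, since every classifier has trees of size $|\Sigma|^n$. It is also sharp for trees of constant size. Consider the warping-invariant, non-regular classifier that asks whether $01$ occurs more often than $02$. For each $i<n$, take two trees that inspect positions $i$ and $i+1$. Both vote yes on $01$ and no on $02$, and they cast opposite votes otherwise. Add one tree that always votes no. The uniform forest on these $2n-1$ trees, each of size at most four, is correct with margin $1/(2n-1)$.

Finally, "infinitely many $n$" cannot be replaced with "all large $n$" in Theorems 4 and 5. Let $m_1=2$ and $m_{j+1}=2^{m_j}$, and accept a binary series if its number of runs is some $m_j$. This classifier is warping-invariant and not regular. At length $n=m_{j+1}-1$, it suffices to locate the first $m_j$ changes of value, which takes size $n^{O(\log n)}$.

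## 5 Conclusions

For warping-invariant classifiers of finite-valued series, flattening with order-independent window features either succeeds with polynomial size or needs exponential size infinitely often. Every success is matched by one modal tree that works at all lengths. With linear decisions, the successes are exactly the classifiers of tense logic, and forests with $(\log s)/\gamma=o(n)$ add none. This gives an expressiveness basis for the modal approach of [5].

Our results concern representation. They give no bound on the size of the resulting modal tree and no algorithm for learning it. They do not cover features that depend on the order within a window, such as slopes or Fourier coefficients. The spatial case also remains open: Theorem 1 relies on shortening a word through factors of bounded length, which has no evident counterpart for images.
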